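# A Short Proof of the Geometric Ergodicity Theorem for the Truncated 3MH Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Majorize-Minimize adapted Metropolis–Hastings (3MH) algorithm is a Langevin sampler with a position-dependent preconditioner. Marnissi, Chouzenoux, Benazza-Benyahia and Pesquet showed that it is geometrically ergodic when the gradient is truncated, the spectrum of the preconditioner is bounded away from zero and infinity, and the target is a positive, continuously differentiable, super-exponential density satisfying the Jarner–Hansen curvature condition. We give a short, self-contained proof under the same assumptions. The main estimate of the existing argument, which concerns thin shells around the level sets of the target, is not needed. With a small negative power of the density as Lyapunov function, one convexity inequality controls all the uphill moves, and one ball of downhill moves outweighs them. The resulting bound holds in a weighted total variation norm from every initial state.**

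***Index Terms*—MCMC methods, Metropolis–Hastings, truncated Langevin proposal, drift condition, geometric ergodicity**

## I. Introduction

In the Bayesian treatment of an inverse problem, a signal $\mathbf{x}\in\mathbb{R}^Q$ is estimated from data $\mathbf{z}$ through integrals against the posterior density $\mathsf{p}(\mathbf{x}|\mathbf{z})$. These integrals are often approximated with the Metropolis–Hastings (MH) algorithm [2]. From a state $\mathbf{x}$, it draws a candidate $\mathbf{y}$ with density $\mathsf{g}(\cdot|\mathbf{x})$ and moves there with probability

$$\alpha(\mathbf{x},\mathbf{y})=\min\left(1,\frac{\mathsf{p}(\mathbf{y}|\mathbf{z})\,\mathsf{g}(\mathbf{x}|\mathbf{y})}{\mathsf{p}(\mathbf{x}|\mathbf{z})\,\mathsf{g}(\mathbf{y}|\mathbf{x})}\right).\tag{1}$$

Langevin proposals steer the candidate with the gradient of the log-density [3]. The 3MH algorithm of Marnissi *et al.* [1] also rescales this step by a curvature matrix obtained from a quadratic majorant.

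The main theorem of that paper [1, Theorem IV.1] states that the 3MH chain with truncated gradient is geometrically ergodic. It assumes two tail conditions on the target and uniform spectral bounds on the curvature matrix. Its proof compares $\mathsf{g}$ with Gaussian densities and then refers to the analysis of Atchadé [4], which adapts that of Jarner and Hansen [5]. Most of the work thus lies in these references, and in particular in a study of the level sets of the target.

Our contribution is a complete proof of the same theorem in which this study disappears. We use a Lyapunov function with a small exponent, a device known for symmetric random walk samplers [6]–[8]. We observe that symmetry can be replaced by a bound on $\int\mathsf{g}(\mathbf{x}|\mathbf{y})\,\mathrm{d}\mathbf{y}$, which is immediate for the truncated 3MH proposal. The drift condition then follows from the mean value theorem and the convexity of the exponential. Every auxiliary statement, including the passage from drift to convergence, is proved below.

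Section II recalls the sampler, the assumptions and the earlier arguments. Section III establishes the drift condition, Section IV deduces the theorem, and Section V concludes. Two standard computations are placed in the appendices.

## II. Problem statement and related work

### A. The truncated 3MH chain

Let $\Pi$ be the probability measure with density $\mathsf{p}(\cdot|\mathbf{z})$. Set $\mathcal{J}=-\log\mathsf{p}(\cdot|\mathbf{z})$ and, for $\mathbf{x}\neq\mathbf{0}$, $\mathbf{n}(\mathbf{x})=\mathbf{x}/\|\mathbf{x}\|$. Let $\mathbf{Q}(\cdot)$ be a Borel map from $\mathbb{R}^Q$ to the symmetric $Q\times Q$ matrices. The following hypotheses are Assumptions IV.1 and IV.2 of [1].

**Assumption II.1.** *The density $\mathsf{p}(\cdot|\mathbf{z})$ is positive and continuously differentiable, and*

$$\lim_{\|\mathbf{x}\|\to+\infty}\mathbf{n}(\mathbf{x})^\top\nabla\mathcal{J}(\mathbf{x})=+\infty,\tag{2}$$

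$$\liminf_{\|\mathbf{x}\|\to+\infty}\frac{\mathbf{n}(\mathbf{x})^\top\nabla\mathcal{J}(\mathbf{x})}{\|\nabla\mathcal{J}(\mathbf{x})\|}>0.\tag{3}$$

**Assumption II.2.** *For some constants $0<\nu_{\min}\leqslant\nu_{\max}<+\infty$,*

$$(\forall\mathbf{x}\in\mathbb{R}^Q)\quad\nu_{\min}\mathbf{I}_Q\preceq\mathbf{Q}(\mathbf{x})\preceq\nu_{\max}\mathbf{I}_Q.$$

Fix a stepsize $\varepsilon>0$ and a truncation level $d\in\,]0,+\infty[$. The proposal $\mathsf{g}(\cdot|\mathbf{x})$ is the Gaussian density with covariance $\varepsilon^2\mathbf{Q}^{-1}(\mathbf{x})$ and mean $\mathbf{x}+\mathbf{b}(\mathbf{x})$, where

$$\mathbf{b}(\mathbf{x})=-\frac{\varepsilon^2}{2}\,\mathbf{Q}^{-1}(\mathbf{x})\,\frac{d\,\nabla\mathcal{J}(\mathbf{x})}{\max(d,\|\nabla\mathcal{J}(\mathbf{x})\|)}.\tag{4}$$

Candidates are accepted according to (1), which is [1, Eq. (3)]. (The two proposal densities are interchanged in the display of [1, Algorithm 1], which we read as a misprint.) Accepted moves therefore have density

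$$a(\mathbf{x},\mathbf{y})=\min\left(\mathsf{g}(\mathbf{y}|\mathbf{x}),\;e^{\mathcal{J}(\mathbf{x})-\mathcal{J}(\mathbf{y})}\,\mathsf{g}(\mathbf{x}|\mathbf{y})\right),\tag{5}$$

and the transition kernel $P$ acts on nonnegative functions by

$$Pf(\mathbf{x})=f(\mathbf{x})+\int a(\mathbf{x},\mathbf{y})\big(f(\mathbf{y})-f(\mathbf{x})\big)\,\mathrm{d}\mathbf{y}.\tag{6}$$

Since $e^{-\mathcal{J}(\mathbf{x})}a(\mathbf{x},\mathbf{y})$ is symmetric in $(\mathbf{x},\mathbf{y})$, we have $\Pi P=\Pi$.

For a signed measure $\mu$ and a positive function $W$, we write $\|\mu\|_W=\int W\,\mathrm{d}|\mu|$, so that $\|\mu\|_1$ is the total variation norm. The chain is *geometrically ergodic* if there exists $\rho\in\,]0,1[$ such that $\|P^t(\mathbf{x},\cdot)-\Pi\|_1=O(\rho^t)$ for every $\mathbf{x}\in\mathbb{R}^Q$.

### B. Existing proof strategies

The argument invoked in [1] was developed for the random walk in [9], [5], and carried over to truncated Langevin proposals in [4], [10], [11]. It fixes $s\in\,]0,1[$, takes $V\propto e^{s\mathcal{J}}$, and has three steps.

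1. The integral $\int a(\mathbf{x},\mathbf{y})V(\mathbf{y})/V(\mathbf{x})\,\mathrm{d}\mathbf{y}$ is shown to vanish as $\|\mathbf{x}\|\to+\infty$. To this end, the space is cut into the exterior of a large ball, a thin shell around the level set through $\mathbf{x}$, and two remaining regions. The measure of the shell is estimated through a radial description of the level set. This decomposition is written out in [11, Lemma 6.5].
2. The rejection probability is bounded away from one, using a cone of directions in which the density increases.
3. Irreducibility, aperiodicity and smallness of compact sets are checked [12], and the general theory of [13] is applied.

The limit in Step 1 is still used in the more recent random walk analysis [14, Theorem 1]. The criteria of [15] allow a position-dependent covariance, but they take the bound on the rejection probability as a hypothesis.

The work closest in method to ours concerns symmetric proposals. Roberts and Rosenthal [6] and Fort *et al.* [7] analyze random-scan samplers using the fact that a Metropolis step increases $e^{s\mathcal{J}}$, on average, by a factor of at most $1+O(s)$. Bai *et al.* [8] combine this fact with the cones of [5] for adaptive random walk samplers. We apply the same idea to the nonsymmetric proposal of 3MH, which removes Step 1. Of Step 2 we keep only Proposition III.2, a reduced form of the cone argument of [5]. For Step 3 we use the elementary version of Harris' theorem given by Hairer and Mattingly [16], with a proof following Cañizo and Mischler [17].

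## III. Proposed approach

### A. Two properties of the proposal

The proposal enters the proof only through the next statement, which plays the role of the Gaussian bounds in [1], [4].

**Proposition III.1.** *Under Assumption II.2, there exist a nonincreasing function $\ell\colon[0,+\infty[\,\to\,]0,+\infty[$ and a constant $K\in[1,+\infty[$ such that, for all $\mathbf{x},\mathbf{y}\in\mathbb{R}^Q$,*

$$\mathsf{g}(\mathbf{y}|\mathbf{x})\geqslant\ell(\|\mathbf{y}-\mathbf{x}\|)\qquad\text{and}\qquad\int\mathsf{g}(\mathbf{x}|\mathbf{y}')\,\mathrm{d}\mathbf{y}'\leqslant K.\tag{7}$$

*Proof.* The computation is given in Appendix A. □

### B. A ball of downhill moves

**Proposition III.2.** *Under Assumption II.1, there exists $r\in\,]0,1/3]$ such that the ball $B(\mathbf{x})$ with center $\mathbf{x}-\mathbf{n}(\mathbf{x})$ and radius $r$ satisfies*

$$\lim_{\|\mathbf{x}\|\to+\infty}\ \inf_{\mathbf{y}\in B(\mathbf{x})}\big(\mathcal{J}(\mathbf{x})-\mathcal{J}(\mathbf{y})\big)=+\infty.\tag{8}$$

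*Proof.* By (3), there exist $r\in\,]0,1/3]$ and $R_0>0$ such that $\mathbf{n}(\mathbf{w})^\top\nabla\mathcal{J}(\mathbf{w})\geqslant3r\|\nabla\mathcal{J}(\mathbf{w})\|$ whenever $\|\mathbf{w}\|\geqslant R_0$.

Let $\|\mathbf{x}\|\geqslant\max(R_0+2,4/r)$ and $\mathbf{y}\in B(\mathbf{x})$. The mean value theorem gives $\mathcal{J}(\mathbf{x})-\mathcal{J}(\mathbf{y})=(\mathbf{x}-\mathbf{y})^\top\nabla\mathcal{J}(\mathbf{w})$ for some $\mathbf{w}$ with $\|\mathbf{w}-\mathbf{x}\|\leqslant2$. The vector $\mathbf{x}-\mathbf{y}$ is within distance $r$ of $\mathbf{n}(\mathbf{x})$, and $\|\mathbf{n}(\mathbf{x})-\mathbf{n}(\mathbf{w})\|\leqslant2\|\mathbf{x}-\mathbf{w}\|/\|\mathbf{x}\|\leqslant r$. Hence

$$\mathcal{J}(\mathbf{x})-\mathcal{J}(\mathbf{y})\geqslant\mathbf{n}(\mathbf{w})^\top\nabla\mathcal{J}(\mathbf{w})-2r\|\nabla\mathcal{J}(\mathbf{w})\|\geqslant r\|\nabla\mathcal{J}(\mathbf{w})\|.$$

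Since $\|\mathbf{w}\|\geqslant\|\mathbf{x}\|-2$, (2) shows that the right-hand side tends to $+\infty$ with $\|\mathbf{x}\|$, uniformly in $\mathbf{y}$. □

### C. Construction of the Lyapunov function

By (2), the radial derivative of $\mathcal{J}$ is at least $1$ outside some ball. Integrating along rays gives a constant $c_0$ such that

$$(\forall\mathbf{x}\in\mathbb{R}^Q)\quad\mathcal{J}(\mathbf{x})\geqslant\|\mathbf{x}\|-c_0.\tag{9}$$

In particular, $\mathcal{J}$ attains its minimum. Let $v_r$ be the volume of a ball of radius $r$, and define

$$\kappa=\frac{\ell(2)\,v_r}{4},\qquad s=\frac{\kappa}{K},\qquad V=e^{s(\mathcal{J}-\min\mathcal{J})}\geqslant1.\tag{10}$$

For any $\mathbf{x}\neq\mathbf{0}$, (7) gives $4\kappa\leqslant\int_{B(\mathbf{x})}\mathsf{g}(\mathbf{y}|\mathbf{x})\,\mathrm{d}\mathbf{y}\leqslant1$. Thus $0<s\leqslant\kappa\leqslant1/4$.

The next proposition is the core of the proof. All the uphill moves together increase $PV/V$ by at most $sK=\kappa$, whereas in the tails the moves into $B(\mathbf{x})$ decrease it by at least $2\kappa$.

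**Proposition III.3.** *Under Assumptions II.1 and II.2, there exists $c\in\,]0,+\infty[$ such that*

$$PV\leqslant(1-\kappa)V+c.\tag{11}$$

*Proof.* Write $\Delta=\mathcal{J}(\mathbf{y})-\mathcal{J}(\mathbf{x})$. By (6),

$$\frac{PV(\mathbf{x})}{V(\mathbf{x})}-1=\int a(\mathbf{x},\mathbf{y})\,(e^{s\Delta}-1)\,\mathrm{d}\mathbf{y}.\tag{12}$$

Convexity gives $e^{s\Delta}\leqslant1-s+se^{\Delta}$, and (5) gives $a(\mathbf{x},\mathbf{y})e^{\Delta}\leqslant\mathsf{g}(\mathbf{x}|\mathbf{y})$. Therefore, for all $\mathbf{x}$ and $\mathbf{y}$,

$$a(\mathbf{x},\mathbf{y})\,(e^{s\Delta}-1)\leqslant s\,\mathsf{g}(\mathbf{x}|\mathbf{y}).\tag{13}$$

By (7), the integral in (12) is thus at most $sK=\kappa$ for every $\mathbf{x}$.

By (8), there exists $R>0$ such that $e^{s\Delta}\leqslant1/2$ whenever $\|\mathbf{x}\|\geqslant R$ and $\mathbf{y}\in B(\mathbf{x})$. For such a pair, $\Delta<0$ and $\|\mathbf{y}-\mathbf{x}\|\leqslant2$, so both terms of the minimum in (5) are at least $\ell(2)$. Hence

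$$a(\mathbf{x},\mathbf{y})\,(e^{s\Delta}-1)\leqslant-\ell(2)/2.\tag{14}$$

For $\|\mathbf{x}\|\geqslant R$, we use (14) on $B(\mathbf{x})$ and (13) elsewhere. The integral in (12) is then at most

$$sK-\ell(2)v_r/2=\kappa-2\kappa=-\kappa.$$

This proves (11) with $c=2\kappa\max_{\|\mathbf{x}\|\leqslant R}V(\mathbf{x})$. □

## IV. Convergence analysis

We pass from (11) to convergence with the following form of Harris' theorem [16], [17].

**Proposition IV.1.** *Let $P$ be any Markov kernel on $\mathbb{R}^Q$ satisfying (11) for some Borel function $V\colon\mathbb{R}^Q\to[1,+\infty[$, $\kappa\in\,]0,1[$ and $c>0$. Suppose that there exist $\eta\in\,]0,1]$ and a probability measure $\lambda$ such that*

$$P(\mathbf{x},\cdot)\geqslant\eta\lambda\quad\text{for every }\mathbf{x}\in C=\{V\leqslant8c/\kappa\}.\tag{15}$$

*Set $\beta=\eta/(2c)$ and $\rho=1-\min(\eta,\kappa)/2$. Then every signed measure $\mu$ with $\mu(\mathbb{R}^Q)=0$ and $\|\mu\|_V<+\infty$ satisfies*

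$$\|\mu P\|_{1+\beta V}\leqslant\rho\,\|\mu\|_{1+\beta V}.\tag{16}$$

*Proof.* The computation is given in Appendix B. □

We now obtain [1, Theorem IV.1].

**Theorem IV.1.** *Let Assumptions II.1 and II.2 hold, and let $P$ be the 3MH kernel with any stepsize $\varepsilon>0$ and any truncation level $d\in\,]0,+\infty[$. With $V$ given by (10), there exist $M<+\infty$ and $\rho\in\,]0,1[$ such that*

$$(\forall\mathbf{x}\in\mathbb{R}^Q)(\forall t\in\mathbb{N})\quad\|P^t(\mathbf{x},\cdot)-\Pi\|_V\leqslant M\,V(\mathbf{x})\,\rho^t.\tag{17}$$

*In particular, the chain is geometrically ergodic, and $\Pi$ is its unique stationary distribution.*

*Proof.* Proposition III.3 gives (11). By (9), the set $C$ in (15) is bounded. By (5) and (7),

$$a(\mathbf{x},\mathbf{y})\geqslant\ell(\|\mathbf{y}-\mathbf{x}\|)\min\big(1,e^{\mathcal{J}(\mathbf{x})-\mathcal{J}(\mathbf{y})}\big).$$

Since $\mathcal{J}$ is continuous, the right-hand side is bounded away from zero for $\mathbf{x}\in C$ and $\|\mathbf{y}\|\leqslant1$. Thus (15) holds with $\lambda$ the uniform distribution on the unit ball.

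Moreover, $\|\Pi\|_V$ is a multiple of $\int e^{-(1-s)\mathcal{J}}$, which is finite by (9). As $\Pi P=\Pi$, we can iterate (16) starting from $\mu=\delta_{\mathbf{x}}-\Pi$. Using $\beta V\leqslant1+\beta V\leqslant(1+\beta)V$, we get

$$\beta\,\|P^t(\mathbf{x},\cdot)-\Pi\|_V\leqslant\rho^t(1+\beta)\big(V(\mathbf{x})+\|\Pi\|_V\big).$$

This gives (17) with $M=(1+1/\beta)(1+\|\Pi\|_V)$. Geometric ergodicity follows because $V\geqslant1$. Finally, if $\Pi'$ is a stationary distribution and $A$ is a Borel set, dominated convergence gives $\Pi'(A)=\int P^t(\mathbf{x},A)\,\Pi'(\mathrm{d}\mathbf{x})\to\Pi(A)$. □

**Remark IV.1.** *Under Assumption II.1, the proof applies unchanged to any MH algorithm whose proposal satisfies (7). This includes the Gaussian random walk, the truncated Langevin sampler of [4] with fixed parameters, and the anisotropic sampler of [10]. For a given target, $V$, $M$ and $\rho$ depend on the proposal only through $\ell$ and $K$. For given $\varepsilon$ and $d$, they can therefore be chosen independently of $\mathbf{Q}(\cdot)$ once $\nu_{\min}$ and $\nu_{\max}$ are fixed.*

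**Remark IV.2.** *The exponent $s$ is selected by the proof, whereas the shell estimate yields a drift condition for every $s\in\,]0,1[$. The theorem of [1] prescribes no Lyapunov function, so this does not restrict it. As in [1], $d$ must be finite, and nothing is claimed for the untruncated algorithm.*

## V. Conclusion

We have given a self-contained proof that the truncated 3MH algorithm is geometrically ergodic under the tail and spectral assumptions of [1]. The simplification comes from choosing the exponent of the Lyapunov function last. Once a ball of downhill moves has been found, the pointwise bound (13) handles every other move, so neither the acceptance region nor the level sets of the target need to be described.

The constants obtained in this way deteriorate quickly with the dimension. They also ignore the majorization property of $\mathbf{Q}(\cdot)$. Quantifying the benefit of that property would require a finer analysis.

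## Appendix A
## Proof of Proposition III.1

By (4) and Assumption II.2, $\|\mathbf{b}(\mathbf{x})\|\leqslant D$, where $D=\varepsilon^2d/(2\nu_{\min})$. With $\tau=\|\mathbf{y}-\mathbf{x}\|$, the norm of $\mathbf{y}-\mathbf{x}-\mathbf{b}(\mathbf{x})$ thus lies between $(\tau-D)_+=\max(\tau-D,0)$ and $\tau+D$. The formula for the Gaussian density then gives $\ell(\tau)\leqslant\mathsf{g}(\mathbf{y}|\mathbf{x})\leqslant u(\tau)$, where

$$\ell(\tau)=\Big(\frac{\nu_{\min}}{2\pi\varepsilon^2}\Big)^{Q/2}\exp\Big(-\frac{\nu_{\max}(\tau+D)^2}{2\varepsilon^2}\Big),$$

$$u(\tau)=\Big(\frac{\nu_{\max}}{2\pi\varepsilon^2}\Big)^{Q/2}\exp\Big(-\frac{\nu_{\min}(\tau-D)_+^2}{2\varepsilon^2}\Big).$$

Since $\tau$ is symmetric in $(\mathbf{x},\mathbf{y})$, we also have $\mathsf{g}(\mathbf{x}|\mathbf{y})\leqslant u(\tau)$. Hence (7) holds with $K=\int u(\|\mathbf{h}\|)\,\mathrm{d}\mathbf{h}<+\infty$, and $K\geqslant\int\mathsf{g}(\mathbf{y}|\mathbf{x})\,\mathrm{d}\mathbf{y}=1$.

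## Appendix B
## Proof of Proposition IV.1

By (15), the kernel $\widetilde P(\mathbf{x},\cdot)=P(\mathbf{x},\cdot)-\eta1_C(\mathbf{x})\lambda$ is nonnegative, with mass $1-\eta1_C(\mathbf{x})$. We have $\mu P=\mu\widetilde P+\eta\mu(C)\lambda$. Since $\mu$ has zero total mass, $|\mu(C)|=|\mu(C^{\mathrm c})|\leqslant|\mu|(C^{\mathrm c})$. Therefore

$$\begin{aligned}\|\mu P\|_1&\leqslant\|\mu\|_1-\eta|\mu|(C)+\eta|\mu|(C^{\mathrm c})\\&=(1-\eta)\|\mu\|_1+2\eta|\mu|(C^{\mathrm c})\\&\leqslant(1-\eta)\|\mu\|_1+\frac{\beta\kappa}{2}\|\mu\|_V,\end{aligned}$$

where the last line uses $V>8c/\kappa$ on $C^{\mathrm c}$. In addition, (11) and $|\mu P|\leqslant|\mu|P$ give

$$\beta\|\mu P\|_V\leqslant\beta(1-\kappa)\|\mu\|_V+\frac{\eta}{2}\|\mu\|_1.$$

Adding the two inequalities yields

$$\|\mu P\|_{1+\beta V}\leqslant\Big(1-\frac{\eta}{2}\Big)\|\mu\|_1+\Big(1-\frac{\kappa}{2}\Big)\beta\|\mu\|_V\leqslant\rho\,\|\mu\|_{1+\beta V}.$$
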